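# A sharp tail condition for the exactness of mean-field equations in open Dicke models with random couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field equations are known to be exact for open multimode Dicke models whose random spin-boson couplings take finitely many values. We determine how far this result extends. For a fixed number of modes, positive frequencies, and i.i.d. symmetric couplings with a finite first moment, exactness for all initial data holds if and only if an explicit integral diverges. Finite variance is sufficient but not necessary: for tails of order $x^{-2}(\log x)^b$, the condition is $b\le3$. We then consider a single mode and coupling densities with such a tail and $b>3$, or with a power-law tail of index $1<\gamma<2$. Here mean-field theory fails even for the ground state of the uncoupled system, whose order parameter acquires a macroscopic variance at arbitrarily small fixed times. In the power-law case we find its short-time distribution, which concentrates on two opposite values growing as $t^{(3\gamma-2)/(2-\gamma)}$.

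---

Large ensembles of emitters in a lossy cavity are usually described by assuming that expectation values of collective operators factorize. For identical emitters, this assumption was justified by Mori [1]. Carollo and Lesanovsky [2] proved it for multimode Dicke models in which random couplings $\pm1$ encode patterns. Their argument collects equally coupled spins into large spins and applies Gronwall's lemma to a cost function. They point out that it covers any coupling distribution with finitely many values. Related theorems treat collective rates [3], time-dependent generators [4] and strongly correlated initial states [5]. In all these settings the mean-field equations are locally Lipschitz, and macroscopic observables that are initially sharp remain sharp at every finite time.

Couplings need not be bounded, however. Suppose that emitters are spread uniformly in $d$ dimensions around a point near which the mode function grows as $r^{-p}$. Their couplings then have a power-law tail of index $d/p$. The mean-field equations make sense as soon as the couplings have a finite first moment. To our knowledge, it has not been settled whether they are then exact.

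In this paper we give a necessary and sufficient condition on the coupling distribution. For regular tails that violate it, we also show that a simple product state becomes macroscopically random without any delay. This is a many-body instance of *spontaneous stochasticity*. The phenomenon is known for non-Lipschitz differential equations with vanishing noise [6], and for a single quantum particle in a cusp potential [7,8]. In our case the Hamiltonian is the usual bilinear one, and the cusp appears only in the thermodynamic limit.

**Open Dicke models with unbounded couplings.—** We consider $N$ spins and a fixed number $M$ of bosonic modes, with the generator of Ref. [2],

$$
\mathcal L[X]=i[H,X]+\sum_{\mu=1}^M\kappa_\mu\Big(a_\mu^\dagger Xa_\mu-\tfrac12\{a_\mu^\dagger a_\mu,X\}\Big),
$$

$$
H=\Omega\sum_k\sigma_x^{(k)}+\sum_\mu\Omega_\mu a_\mu^\dagger a_\mu+\frac{g}{\sqrt N}\sum_{\mu,k}G_{\mu,k}(a_\mu+a_\mu^\dagger)\sigma_z^{(k)} .\tag{1}
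$$

Throughout, $\Omega,\Omega_\mu,g>0$ and $\kappa_\mu\ge0$. The $G_{\mu,k}$ are independent copies of a symmetric random variable $G$ with $\mathbb E|G|<\infty$. We write $\mathbf G_k=(G_{\mu,k})_\mu$. The macroscopic operators are

$$
\alpha_{\mu,N}=\frac{a_\mu}{\sqrt N},\qquad S[w]=\frac1N\sum_kw(\mathbf G_k)\cdot\boldsymbol\sigma^{(k)},
$$

where $w:\mathbb R^M\to\mathbb R^3$. We also use the field $h_{\mu,N}=g(\alpha_{\mu,N}+\alpha_{\mu,N}^\dagger)$ and the overlap with pattern $\mu$, given by $\xi_{\mu,N}=N^{-1}\sum_kG_{\mu,k}\sigma_z^{(k)}$.

**Mean-field dynamics.—** The mean-field equations involve one Bloch vector $m(\mathbf G,t)$, with $|m|\le1$, for each coupling vector:

$$
\dot m=2\big(\Omega\,e_x+(\mathbf G\cdot h)\,e_z\big)\times m,\qquad
\dot\alpha_\mu=-\Big(i\Omega_\mu+\frac{\kappa_\mu}2\Big)\alpha_\mu-ig\,\xi_\mu .\tag{2}
$$

Here $h_\mu=2g\,\mathrm{Re}\,\alpha_\mu$ and $\xi_\mu=\mathbb E[G_\mu m_z]$. The overlaps are bounded and depend continuously on the path $h$, so Schauder's theorem gives a solution for any initial data.

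Let $\|A\|_t=\langle A^\dagger A\rangle_t^{1/2}$. We say that a sequence of states *converges to a solution at time $t$* if

$$
\|\alpha_{\mu,N}-\alpha_\mu(t)\|_t\to0,\qquad \big\|S[w]-\mathbb E[w\cdot m(t)]\big\|_t\to0\tag{3}
$$

for all $\mu$ and all bounded continuous $w$. When $G$ takes finitely many values, this amounts to the vanishing of the cost function of Ref. [2]. Exactness means that (3) at time zero implies (3) at all later times. Define

$$
W(q)=\mathbb E\big[|G|\min(1,|G|q)\big],\qquad I=\int_0^1\frac{dq}{q^{3/4}\,W(q)^{1/4}} .\tag{4}
$$

**Theorem 1.** The mean-field equations (2) are exact if and only if $I=\infty$. More precisely:

**(a)** Let $I=\infty$. For almost every realization of the couplings, any sequence of states that converges to a solution at time zero converges to it at every $t\ge0$.

**(b)** Let $I<\infty$. There are two solutions with the same initial data whose fields differ at all small $t>0$. These initial data are almost surely the limit of pure product states. At each such $t$, (3) therefore fails for at least one of the two solutions.

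*Idea of the proof.* Complete proofs are in the Supplemental Material. An error $q$ in the time-integrated field rotates a spin by an angle of order $Gq$. The resulting error in $\dot\xi$ is at most of order $W(q)$. It feeds back into $q$ only after four integrations: one for the overlap, two for the cavity, and one for $q$ itself. This leads to

$$
q(t)\le C\int_0^t(t-s)^3\,W(q(s))\,ds .
$$

The condition $I=\infty$ is the known analogue of Osgood's uniqueness criterion for this Volterra kernel [9]. For part (b), we construct a spin profile for which the reverse inequality holds, with no regularity assumption on the distribution.

Every distribution of finite variance has $W(q)\le Cq$, and hence $I=\infty$. If $\mathbb P(|G|>x)$ is of order $x^{-2}(\log x)^b$ with $b>-1$, the variance is infinite and $W(q)$ is of order $q\log^{b+1}(1/q)$. Exactness then holds precisely for $b\le3$.

**Instantaneous symmetry breaking.—** Theorem 1(b) leaves open the possibility that the quantum dynamics always selects one of the mean-field solutions. We now rule this out.

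Take $M=1$ and start from the ground state of the uncoupled system: the mode is empty and every spin has $\sigma_x=-1$. This state converges at time zero to the stationary solution $\alpha=0$, $m=-e_x$. Assume that $|G|$ has a density asymptotic to $\gamma c_0\,x^{-1-\gamma}(\log x)^b$ as $x\to\infty$, with $c_0>0$, in one of two cases:

$$
\text{(A)}\quad 1<\gamma<2,\ \ b=0;\qquad\qquad\text{(B)}\quad\gamma=2,\ \ b>3 .
$$

In case (A), set $\beta=4/(2-\gamma)$ and $c_\gamma=2^{\gamma-1}\gamma c_0\,\Gamma(1-\gamma)\cos(\pi\gamma/2)>0$, and define

$$
\varphi(t)=\left[\frac{4g^2\Omega\,\Omega_1c_\gamma}{\beta(\beta-1)(\beta-2)(\beta-3)}\right]^{\frac1{2-\gamma}}t^\beta,\qquad
\xi_*(t)=\frac{\varphi'''(t)}{2g^2\Omega_1}\ \propto\ t^{\frac{3\gamma-2}{2-\gamma}} .\tag{5}
$$

Let $\xi$ be the outcome of measuring $\xi_{1,N}$ at time $t$. We write $\Pr$ for probability over both the couplings and this outcome.

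**Theorem 2.** For this model and initial state, $\xi$ is symmetrically distributed for each realization of the couplings.

In case (A), for every $\eta>0$ there is a constant $C$ such that, for all $t>0$,

$$
\limsup_{N\to\infty}\ \Pr\Big(\big||\xi|-\xi_*(t)\big|>\eta\,\xi_*(t)\Big)\le Ct .\tag{6}
$$

In case (B), there is a constant $C$ such that, for all $t>0$,

$$
\liminf_{N\to\infty}\ \Pr\Big(|\xi|\ge\exp\big(-Ct^{-4/(b-3)}\big)\Big)\ge\tfrac12-Ct .\tag{7}
$$

*Idea of the proof.* Heuristically, the integrated field obeys $q''''\approx4g^2\Omega\,\Omega_1\,\mathbb E[G\sin2Gq]$. A rigorous argument must follow its growth from the scale of quantum fluctuations, and the integrated field is not an observable at any single time. We use the randomness of the largest coupling to construct an auxiliary particle whose position records it. We then count, in the spirit of Ref. [10], the spins that deviate from the rotation dictated by this position. This count and four collective variables can be confined to a moving box that leaves the origin immediately.

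Fix a small $t>0$. By Theorem 2 and the Hewitt–Savage zero-one law, the variance of the overlap almost surely does not tend to zero. The states therefore converge to *no* solution of (2). This holds for arbitrarily weak coupling $g$ and arbitrarily strong loss $\kappa_1$. Together with Theorem 1(a), it shows that the threshold $b=3$ is sharp even for this one initial state.

**Discussion.—** We have identified the symmetric, integrable coupling distributions to which the exactness theorem of Ref. [2] extends. The boundary lies slightly beyond finite variance, because the feedback through the cavity is of fourth order in time.

Theorem 2 is restricted to one mode, regular densities and short times. In case (B) we do not expect the probability $1/2$ to be optimal. A cutoff on the couplings that is independent of $N$ restores exactness, by Theorem 1(a). Theorem 2 is unchanged by a cutoff that grows fast enough for no coupling to exceed it, with probability tending to one.

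### References

[1] T. Mori, *Exactness of the mean-field dynamics in optical cavity systems*, arXiv:1212.6726.

[2] F. Carollo and I. Lesanovsky, Phys. Rev. Lett. **126**, 230601 (2021), arXiv:2009.13932.

[3] E. Fiorelli, M. Müller, I. Lesanovsky, and F. Carollo, New J. Phys. **25**, 083010 (2023).

[4] F. Carollo and I. Lesanovsky, Phys. Rev. Lett. **133**, 150401 (2024).

[5] F. Carollo, arXiv:2607.25434.

[6] R. Bafico and P. Baldi, *Small random perturbations of Peano phenomena*, Stochastics **6**, 279 (1982).

[7] A. Athanassoulis and T. Paul, Math. Models Methods Appl. Sci. **22**, 1250038 (2012).

[8] G. L. Eyink and T. D. Drivas, *Quantum spontaneous stochasticity*, arXiv:1509.04941.

[9] G. Gripenberg, *Unique solutions of some Volterra integral equations*, Math. Scand. **48**, 59 (1981).

[10] P. Pickl, Lett. Math. Phys. **97**, 151 (2011).

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XVII.5.

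[12] E. Arthurs and J. L. Kelly, Bell Syst. Tech. J. **44**, 725 (1965).

---

# SUPPLEMENTAL MATERIAL

We write $\mathrm{av}[\phi]=N^{-1}\sum_k\phi(\mathbf G_k)$. A condition after a semicolon restricts an average or expectation. The symbol $\|\cdot\|$ denotes the operator or supremum norm, and $|\mathbf G|$ is the $\ell^1$ norm. Positive constants $c,C$ do not depend on $N$.

## S1. Proof of Theorem 1

**Part (a).** Almost surely, the empirical law of the $\mathbf G_k$ converges weakly and $\mathrm{av}|\mathbf G|\to\mathbb E|\mathbf G|$. Fix such a realization and set

$$
e_N(t)=\int_0^t\max_\mu\|h_{\mu,N}-h_\mu(s)\|_s\,ds,\qquad e(t)=\limsup_{N\to\infty}e_N(t).
$$

By (S14) of Lemma 1, the integrand is bounded on bounded intervals, uniformly in large $N$. Hence $e$ is continuous.

With a continuous cutoff, split the function $G_\mu e_y$ into a part supported on $|\mathbf G|\le2x$ and a part supported on $|\mathbf G|\ge x$. Apply (S12) to the first part. The initial term there tends to zero, because the mean-field rotation is continuous in $\mathbf G$. Bounding the second part in operator norm gives

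$$
\limsup_N\big\|S[G_\mu e_y]-\mathbb E[G_\mu m_y(t)]\big\|_t\le2e(t)\,\mathbb E[|\mathbf G|^2;|\mathbf G|\le2x]+2\,\mathbb E[|\mathbf G|;|\mathbf G|\ge x].
$$

Choose $x=1/e(t)$, or let $x\to\infty$ if $e(t)=0$. Since $|\mathbf G|\le M\max_\mu|G_\mu|$, the right side is at most $CW(e(t))$. The same splitting shows that $\|\xi_{\mu,N}-\xi_\mu(0)\|_0\to0$. Now (S13), (S14) and Fatou's lemma yield

$$
e(t)\le y(t):=C\int_0^t(t-s)^3W(e(s))\,ds .
$$

The functions $y,y',y'',y'''$ are nonnegative and vanish at zero. Moreover $y''''\le CW(y)$, and $W(y(t))$ is nondecreasing. Multiplying by $y'''$ and integrating gives the first inequality below. Multiplying that one by $(y'')^{1/2}$ and integrating gives the second. Multiplying the second by $(y')^{1/3}$ and integrating gives the third:

$$
y'''\le CW(y)^{1/2}(y'')^{1/2},\qquad y''\le CW(y)^{1/3}(y')^{2/3},\qquad y'\le CW(y)^{1/4}y^{3/4}.
$$

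If $y(t)>0$, the last inequality implies $\int_0^{y(t)}q^{-3/4}W(q)^{-1/4}dq\le Ct$, contradicting $I=\infty$. So $e\equiv0$, and (3) follows from (S12) and (S13).

**Part (b).** We use profiles that depend only on $G=G_1$. Then $\xi_\mu=0$ for $\mu\ge2$, and those modes can be kept empty. We drop the mode index.

Choose $x_0$ with $\mathbb E[|G|;|G|\le x_0]\ge\mathbb E[|G|;|G|>x_0]$. For $G\ge0$ let

$$
m(G,0)=(-\cos\vartheta,\sin\vartheta,0),\qquad \vartheta=\begin{cases}\pi/4,&G>x_0,\\ \vartheta_0,&G\le x_0.\end{cases}
$$

For $G<0$ use the angle $-\vartheta(|G|)$. Fix $\vartheta_0\in[-\pi/4,0]$ so that $\mathbb E[Gm_y(0)]=0$. The product states with these Bloch vectors and empty modes converge to these data almost surely, by the law of large numbers. One solution is $\alpha=0$, together with the free rotation $m^0(t)$ about $e_x$.

To find another, take a solution with the same spin data and with $h(0)=0$, $\dot h(0)=\epsilon\in(0,1]$. Put $q(t)=\int_0^th$ and $x_3=-2g^2\Omega_1\xi$. Then

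$$
h(t)=\epsilon\,\mathcal K(t)+\int_0^t\mathcal K(t-s)\,x_3(s)\,ds,\qquad\mathcal K(t)=e^{-\kappa_1t/2}\,\frac{\sin\Omega_1t}{\Omega_1}.\tag{S1}
$$

Take $t_0$, independent of $\epsilon$, so small that $\mathcal K'\ge1/2$ and $2x_0|q|\le1$ on $[0,t_0]$. Suppose that $\dot h>0$ on $[0,t)$ for some $t\le t_0$. Then $q$ is increasing and convex there.

By symmetry it suffices to consider $G>0$. Let $R$ be the rotation about $e_z$ by the angle $2Gq$. The vector $R^{-1}m$ precesses about $R^{-1}e_x$, so $|R^{-1}m-m^0|\le Ct\min(1,Gq)$. Also $|m^0(t)-m(0)|\le Ct$. Writing $m-m^0=R(R^{-1}m-m^0)+(R-1)m^0$, we obtain

$$
m_y^0-m_y=\psi(2Gq)+O\big(t\min(1,Gq)\big),\qquad\psi(x)=\cos\vartheta\,\sin x+\sin\vartheta\,(1-\cos x).
$$

For every angle $X$ that can occur,

$$
\int_0^X\psi(x)\,dx\ge c\int_0^X\min(1,x)\,dx .\tag{S2}
$$

Indeed, for $G>x_0$ the left side is $(1-\cos X+X-\sin X)/\sqrt2$. For $G\le x_0$ we have $X\le1$ and $\psi(x)\ge(\sin x-1+\cos x)/\sqrt2\ge cx$.

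Inequality (S2) survives the insertion of a nonnegative nonincreasing weight, since such a weight is a superposition of indicators of intervals $[0,X]$. By convexity of $q$, the Jacobian $ds/dx$ of the substitution $x=2Gq(s)$ is such a weight. Hence

$$
\int_0^t\psi(2Gq(s))\,ds\ge c\int_0^t\min(1,Gq(s))\,ds .
$$

Since $\dot\xi=2\Omega\,\mathbb E[G(m_y-m_y^0)]$, for small enough $t_0$ we get $x_3(t)\ge c\int_0^tW(q(s))\,ds$. The same bound holds at earlier times, so (S1) gives $\dot h(t)\ge\epsilon/2$. The assumption $\dot h>0$ therefore persists up to $t_0$, and

$$
q(t)\ge c\int_0^t(t-s)^3W(q(s))\,ds\qquad(t\le t_0).
$$

Once $q$ reaches $2^{-j}$, it thus reaches $2^{1-j}$ within a further time $d_j=C\,[2^{-j}/W(2^{-j})]^{1/4}$. Because $W$ is concave and $I<\infty$, we have $\sum_jd_j<\infty$. As $q>0$ at all positive times, it follows that $q(t)\ge2^{-j}$ whenever $\sum_{i>j}d_i<t\le t_0$. This bound does not depend on $\epsilon$.

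Let $\epsilon\to0$. By the Arzelà–Ascoli theorem and dominated convergence, a subsequence converges to a solution with the original initial data. Its field $h$ is nondecreasing and $q(t)>0$, so $h(t)>0$ on $(0,t_0]$. ∎

## S2. Proof of Theorem 2

The parity $e^{i\pi a^\dagger a}\prod_k\sigma_x^{(k)}$ preserves the dynamics and the initial state, and reverses the overlap. This proves the symmetry of $\xi$. It therefore suffices to study negative values of $\xi$.

Fix $\eta\in(0,1/10]$, on which constants may depend. Write $h=h_{1,N}$, $\Delta=\Omega_1$, $\kappa=\kappa_1$, $\lambda=2g^2\Delta$ and $\Lambda=2\Omega\lambda$.

**Scales.** We use the following quantities, where $L$ is the typical size of the largest coupling.

| | $f(q)$ | $\varepsilon$ | $\tau$ | $L$ | $p_0$ |
|---|---|---|---|---|---|
| (A) | $c_\gamma q^{\gamma-1}$ | $N^{1/\gamma-1}$ | $\varepsilon^{1/(\beta-3)}$ | $N^{1/\gamma}$ | $1/2$ |
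| (B) | $\frac{4c_0}{b+1}\,q\log^{b+1}(1/q)$ | $N^{-1/2}\tau^{-2}$ | $(\log N)^{-(b+1)/4}$ | $N^{1/2}(\log N)^{b/2}$ | $1/4$ |

Set $s_i=\varepsilon\tau^{3-i}$ and $F(q)=qf(q)$. Substitution gives

$$
f(s_0)\asymp\varepsilon/\tau,\qquad F(s_0)\asymp s_2^2,\qquad Ns_1^2\ge1,\qquad Ls_0\ge\tau^{-1/2}.\tag{S3}
$$

In case (A), more precisely, $Ns_1^2=N^{(2-\gamma)^2/(\gamma(3\gamma-2))}$.

Let $\delta=1/\log\log N$ and $t_1=\delta\tau$. We write $x\lesssim y$ if $x\le\delta^{-C}y$ for large $N$. Any quantity $\lesssim\tau^c$ tends to zero.

We use the following limit theorem [11]. Suppose $G$ is symmetric with a regularly varying tail of index $\gamma\in(0,2]$, and $Na_N^{-2}\,\mathbb E[G^2;|G|\le a_N]$ has a positive finite limit, where $a_N\to\infty$. Then $a_N^{-1}\sum_kG_k$ converges in law to a symmetric $\gamma$-stable distribution, which has no atoms. In both cases this applies with $a_N=N\varepsilon$.

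We call a realization *typical* if it satisfies the conclusions of Lemma 2. These include $V:=\mathrm{av}[G^2]\le N\varepsilon^2/\delta$. All deterministic estimates below are uniform over typical realizations.

**An auxiliary particle.** Let $k_*$ label the coupling of largest modulus. Primed sums omit $k_*$. We modify the model in two steps.

First, we remove the term $\Omega\sigma_x^{(k_*)}$. By Duhamel's formula, probabilities at time $t$ change by at most $\Omega t$. Now $\sigma_z^{(k_*)}$ is conserved, so this spin acts as a static drive $hP_*$, where $P_*=\pm|G_{k_*}|$ has a fair random sign.

Second, we replace $P_*$ by $P_*+\zeta$, where $\zeta$ is an independent centered Gaussian of standard deviation $1/(2\tau^{1/4}s_0)$. This is $o(L)$ by (S3). The replacement changes the joint law of $P_*$ and the other couplings by $o(1)$ in total variation. To see this, condition on the other couplings and call their largest modulus $G'$. The density of $|P_*|/G'$ converges in $L^1$ to $\gamma y^{-1-\gamma}1_{y>1}$ as $G'\to\infty$, by Scheffé's lemma. Moreover $L/G'$ is tight, and translations are continuous in $L^1$.

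We realize $\zeta$ as the conserved momentum of a particle with position $q$, where $[q,\zeta]=i$. The particle starts in the centered minimum-uncertainty Gaussian state with $\|q\|_0=\tau^{1/4}s_0$. The modified Hamiltonian is

$$
H_s+\Delta a^\dagger a+hP,\qquad H_s=\Omega{\sum_k}'\sigma_x^{(k)},\qquad P=\zeta+\sum_kG_k\sigma_z^{(k)} .
$$

After averaging over the couplings, the law of $P/N$ in this model is within $\Omega t+o(1)$ of the law of $\xi$ in total variation. From now on, $\mathcal L$ and $\langle\cdot\rangle_t$ refer to the modified model. With $v=\mathcal L[h]$ and $x_3=-\lambda P/N$, we have

$$
\mathcal L[q]=h,\qquad \mathcal L[v]=-\kappa v-\Big(\Delta^2+\frac{\kappa^2}4\Big)h+x_3,\qquad\mathcal L[x_3]=\mathcal F:=-\frac\Lambda N{\sum_k}'G_k\sigma_y^{(k)} .\tag{S4}
$$

**Commuting variables.** The only nonzero commutators among $q,h,v,x_3$ are $[h,v]=-[q,x_3]=i\lambda/N$. Following Arthurs and Kelly [12], we cancel them with two static ancillary modes whose quadratures obey $[z_0,z_3]=-[z_1,z_2]=i\lambda/N$. We prepare these in centered minimum-uncertainty Gaussian states, with $\|z_i\|_0=\tau^{1/4}s_i$ for $i=1,3$. By (S3), at all times,

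$$
\|z_i\|_t\le C\tau^{1/4}s_i\quad(0\le i\le3),\qquad\|z_0\|_t=\frac{\lambda}{2N\varepsilon\tau^{1/4}} .\tag{S5}
$$

Let $j(t)=e^{-\kappa t/2}\cos\Delta t$. For small $t$, define the commuting observables

$$
X_0=q+z_0,\quad X_1=\frac{h+z_1}{j},\quad X_2=e^{\kappa t}\big[j(v+z_2)-j'(h+z_1)\big],\quad X_3=x_3+z_3 .
$$

Since $j$ solves the free cavity equation, (S4) gives

$$
(\partial_t+\mathcal L)X_i=j_iX_{i+1}+\varrho_i,\qquad\|\varrho_i\|_t\le C\tau^{1/4}s_{i+1}\qquad(i=0,1,2).\tag{S6}
$$

Here $j_0=j$, $j_1=e^{-\kappa t}j^{-2}$ and $j_2=e^{\kappa t}j$, and $\varrho_i$ is a linear combination of $z_1,\dots,z_{i+1}$. We work on an interval $[0,t_0]$, independent of $N$, on which $(1+\eta)^{-1}\le j_i\le1+\eta$.

To count the spins that deviate from a rigid rotation, define

$$
n_k=\tfrac12\big[1+\cos(2G_kq)\,\sigma_x^{(k)}+\sin(2G_kq)\,\sigma_y^{(k)}\big],\qquad \tilde\sigma_k=\cos(2G_kq)\,\sigma_y^{(k)}-\sin(2G_kq)\,\sigma_x^{(k)},
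$$

and set $n=N^{-1}\sum_k'n_k$ and $\rho=\sqrt{n+1/N}$. Each $n_k$ is a projector, which $\tilde\sigma_k$ flips. Both operators commute with $q$ and $P$, and hence with all the $X_i$.

**Moving walls.** Let $q_*$ be the constant in Lemma 2. Consider nondecreasing $C^1$ functions $0<\ell_i\le u_i$ on $[t_1,t_0]$, for $0\le i\le3$, with $u_0\le q_*$. Put

$$
\ell_4=(1-3\eta)\Lambda f(\ell_0),\qquad u_4=(1+3\eta)\Lambda f(u_0).
$$

We call these functions *admissible* if, for $0\le i\le3$ and some fixed $p>1$,

$$
(1+\eta)^2\dot\ell_i\le\ell_{i+1},\qquad\dot u_i\ge(1+\eta)^2u_{i+1},\tag{S7}
$$

$$
2\ell_i(t_1)\le\delta^4s_i,\qquad u_i(t_1)\ge2\delta^{-2}s_i,\tag{S8}
$$

$$
s_i\,(t/\tau)^p\lesssim\ell_i(t).\tag{S9}
$$

Lemma 6 shows that admissible walls satisfy

$$
\Pr\big(\ell_3(t)\le X_3\le u_3(t)\big)\ge p_0-Ct-o(1).\tag{S10}
$$

Moreover,

$$
P/N=-(X_3-z_3)/\lambda,\tag{S11}
$$

where $z_3$ commutes with $X_3$ and tends to zero. It remains to construct the walls.

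*Case (A).* The function $\varphi$ in (5) solves $\varphi''''=\Lambda f(\varphi)$, and $\varphi^{(i)}(t)\asymp s_i(t/\tau)^{\beta-i}$. Set

$$
\omega=(1+\eta)^3,\qquad y_\pm=\big[(1\pm3\eta)\,\omega^{\pm4}\big]^{1/(2-\gamma)},\qquad Z(t)=1+\delta^{-\beta-3}(\tau/t)^{\eta/2},
$$

$$
\ell_i=y_-\,\omega^{i}\,\varphi^{(i)}/Z,\qquad u_i=y_+\,\omega^{-i}\,\varphi^{(i)}Z\qquad(0\le i\le3).
$$

We have $0\le-t\dot Z/Z\le\eta/2$ and $t\varphi^{(i+1)}/\varphi^{(i)}=\beta-i>1$. These relations give (S7) for $i\le2$, and the choice of $y_\pm$ then gives it for $i=3$. The prefactor $\delta^{-\beta-3}$ ensures (S8). Since $Z\lesssim1$, condition (S9) holds with $p=\beta-3$. Finally, $u_0\le q_*$ if $t_0$ is small.

At fixed $t>0$ we have $Z\to1$, so both $\ell_3$ and $u_3$ tend to $(1+O(\eta))\varphi'''(t)$. The implied constant depends only on $\gamma$. Combining (S10), (S11) and the symmetry of $\xi$, and renaming $\eta$, proves (6) for $t\le t_0$.

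*Case (B).* Let $\nu=(b+1)/4>1$. Define $y(t)$ by $\dot y=-c_1y^\nu$ and $e^{-y(t_1)}=\delta^5s_0$, and set

$$
\ell_i=(4c_1y^\nu)^i\,e^{-y},\qquad u_i=(D/4)^i\,q_*e^{Dt-1}\qquad(0\le i\le3).
$$

Choose $c_1$ so small that $(4c_1y^\nu)^4e^{-y}\le\ell_4$. This is possible because $4\nu=b+1$. Choose $D$ so large that $D(D/4)^3q_*/e\ge8\Lambda f(q_*)$. We have

$$
y(t)^{1-\nu}=y(t_1)^{1-\nu}+(\nu-1)c_1(t-t_1).
$$

For small $t_0\le1/D$ and large $N$, it follows that $y\ge6\nu$ and $\ell_i\le u_i$ on $[t_1,t_0]$. The identities $\dot\ell_i=c_1y^\nu(1-i\nu/y)\,\ell_i$ and $\dot u_i=Du_i$ then give (S7). Since $y(t_1)^\nu\asymp1/\tau$, we have $\ell_i(t_1)\asymp\delta^5s_i$, and (S8) follows.

As long as $y\ge y(t_1)/2$, we have $\dot\ell_i/\ell_i\ge c/\tau$. Afterwards $\ell_i\ge cN^{1/4}\ell_i(t_1)$, and $N^{1/4}\gg\tau^{-2}$. Thus (S9) holds with $p=2$.

At fixed $t>0$ we have $y(t)\to[(\nu-1)c_1t]^{-4/(b-3)}$. As in case (A), this proves (7) for $t\le t_0$.

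In both cases, enlarging $C$ makes the claim trivial for $t>t_0$. ∎

## LEMMATA

**Lemma 1 (propagation of errors).** Let $(\alpha,m)$ solve (2), and let $R_{\mathbf G}(t)$ be the rotation generated by its spin equation on $[0,t]$. Write $\hat\xi_\mu=\xi_{\mu,N}-\xi_\mu$, and define $\hat\alpha_\mu$ and $\hat h_\mu$ likewise. For any $w$ and any real number $r$,

$$
\|S[w]-r\|_t\le\|S[R(t)^{T}w]-r\|_0+2e_N(t)\,\mathrm{av}\big[|w||\mathbf G|\big].\tag{S12}
$$

Furthermore,

$$
\frac{d}{dt}\|\hat\xi_\mu\|_t\le2\Omega\,\big\|S[G_\mu e_y]-\mathbb E[G_\mu m_y]\big\|_t,\qquad\frac d{dt}\|\hat\alpha_\mu\|_t\le g\|\hat\xi_\mu\|_t ,\tag{S13}
$$

and, on bounded time intervals,

$$
\|\hat h_\mu\|_t\le C\big(\|\hat\alpha_\mu\|_0+N^{-1/2}\big)+C\int_0^t(t-s)\|\hat\xi_\mu\|_s\,ds .\tag{S14}
$$

*Proof.* For self-adjoint $A_s$,

$$
\frac d{ds}\|A_s\|_s^2\le2\|A_s\|_s\,\|(\partial_s+\mathcal L)A_s\|_s+\sum_\mu\kappa_\mu\|[A_s,a_\mu]\|_s^2 .
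$$

For (S12), take $A_s=S[R(s)R(t)^Tw]-r$. The last term vanishes, and the mean-field rotation cancels in $(\partial_s+\mathcal L)A_s$. What remains is $\sum_\mu B_\mu\hat h_\mu$, where the spin operators $B_\mu$ satisfy $\|B_\mu\|\le2\,\mathrm{av}[|w||G_\mu|]$.

The first part of (S13) follows by taking $A=\hat\xi_\mu$. The second follows from $\frac d{dt}\|\hat\alpha_\mu\|_t^2\le2g\|\hat\alpha_\mu\|_t\|\hat\xi_\mu\|_t$.

For (S14), take $A_s=g\,e^{-(i\Omega_\mu+\kappa_\mu/2)(t-s)}\hat\alpha_\mu+\text{h.c.}$ The commutator term is $O(1/N)$, and

$$
(\partial_s+\mathcal L)A_s=-2g^2e^{-\kappa_\mu(t-s)/2}\sin\big(\Omega_\mu(t-s)\big)\,\hat\xi_\mu .\qquad∎
$$

The remaining lemmata use the setting of Section S2.

**Lemma 2 (typical couplings).** There are constants $K,C,q_*$, with $f$ increasing on $(0,q_*]$, such that the following holds with probability tending to one. We have $V\le N\varepsilon^2/\delta$. Moreover, for every number $q\in[\tau^{1/8}s_0,q_*]$, with $x=K/q$, we have $|G_{k_*}|>x$ and

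$$
\big|\mathrm{av}[G\sin2Gq;|G|\le x]-f(q)\big|\le\eta f(q),\qquad\mathrm{av}[|G|;|G|>x]\le\eta f(q),
$$

$$
\mathrm{av}[G^2;|G|\le x]\le Cf(q)/q .
$$

In particular, $\mathrm{av}[\sin^22Gq]\le CF(q)$.

*Proof.* Integrating the assumed density gives $\mathbb E[G\sin2Gq]\sim f(q)$ and $\mathbb E\min(1,G^2q^2)\le CF(q)$ as $q\to0$. It also gives $\limsup_{q\to0}\mathbb E[|G|;|G|>K/q]/f(q)\le CK^{1-\gamma}$. Taking $K$ large and then $q_*$ small, we obtain the three bounds for expectations, with $\eta/2$ in place of $\eta$.

Let $T(y)=\mathbb P(|G|>y)$, and let $T_N$ be its empirical counterpart. The ratio $T_N(y)/T(y)$ is a martingale in $y$, with variance at most $1/(NT(y))$. For $y_N=\tau^{1/4}L$ we have $NT(y_N)\to\infty$. Doob's inequality therefore gives $\sup_{y\le y_N}|T_N/T-1|\to0$ in probability.

By (S3), $x\le K\tau^{1/8}y_N$. In particular, $|G_{k_*}|>x$ with probability tending to one. Also, the mean of $\int_{y_N}^\infty T_N$ is $o(f(\tau^{1/8}s_0))$. For $\phi(0)=0$ we have

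$$
\mathrm{av}[\phi(|G|);|G|\le x]=\int_0^x\phi'\,T_N-\phi(x)T_N(x),\qquad\mathrm{av}[|G|;|G|>x]=xT_N(x)+\int_x^\infty T_N .
$$

Take $\phi(y)=y^2$ and $\phi(y)=y\sin2qy$, noting that $|\phi'|\le4qy$ for the latter. The sampling errors are then $o(f(q)/q)$ in the third bound and $o(f(q))$ in the first two, uniformly in $q$.

Finally, truncation at a large multiple of $N\varepsilon$ and Markov's inequality show that $V/(N\varepsilon^2)$ is tight. ∎

**Lemma 3 (chain rule).** Let $\Phi(t,X,n)$ be smooth and compactly supported in $X=(X_0,\dots,X_3)$. Then

$$
\frac d{dt}\langle\Phi\rangle_t=\Big\langle\partial_t\Phi+\sum_{i=0}^2j_iX_{i+1}\partial_i\Phi+i[H_s,\Phi]\Big\rangle_t+O\Big(\tau^{1/4}\sum_{i=0}^2s_{i+1}\|\partial_i\Phi\|+\frac1N\sum_{i,l=1}^2\|\partial_i\partial_l\Phi\|\Big).\tag{S15}
$$

Let $|\psi|_*$ denote the $L^1$ norm of the Fourier transform of $\psi$. For smooth compactly supported $\psi$, self-adjoint $A$ and bounded $B$,

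$$
\|[\psi(A),B]\|\le|\psi'|_*\|[A,B]\|,\qquad\big\|i[H_s,\psi(X_3)]-\psi'(X_3)\mathcal F\big\|\le C|\psi''|_*\,V/N .\tag{S16}
$$

*Proof.* The generator $\mathcal L_0=\mathcal L-i[H_s,\cdot]$ is quadratic in the canonical variables $q,P,a,a^\dagger$, all of which commute with $n$. For a real linear combination $Y$ of the $X_i$, the canonical commutation relations give

$$
\mathcal L_0[e^{iY}]=\tfrac i2\{\mathcal L_0[Y],e^{iY}\}-\tfrac\kappa2\,|[a,Y]|^2e^{iY}.
$$

Here $\mathcal L_0[X_3]=0$. The commutator $[a,X_i]$ is $O(N^{-1/2})$ for $i=1,2$ and zero otherwise. Fourier inversion, (S6) and the Cauchy–Schwarz inequality give (S15).

Both bounds in (S16) follow from

$$
[B,e^{isA}]=i\int_0^se^{i(s-r)A}[B,A]\,e^{irA}dr .
$$

For the second, take $A=X_3$ and $B=H_s$, and move $e^{irX_3}$ through $i[H_s,X_3]=\mathcal F$ using $\|[X_3,\mathcal F]\|\le CV/N$. ∎

Since $X_0,X_1,X_2$ commute with $H_s$ and $X_3$, they may enter $\psi$ as parameters.

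**Lemma 4 (the force).** Define

$$
\mathcal F_0=\frac\Lambda N{\sum_k}'G_k\big[(1-2n_k)\sin(2G_kX_0)-\tilde\sigma_k\cos(2G_kX_0)\big].
$$

This operator commutes with all $X_i$, and

$$
\|\mathcal F-\mathcal F_0\|_t\le CV\|z_0\|_t,\qquad\|[\rho,\mathcal F_0]\|\le C\sqrt V/N .\tag{S17}
$$

There is a constant $\theta>0$ such that the following holds for typical couplings and $X_0\in[\tau^{1/8}s_0,q_*]$, with $r=\theta\sqrt{F(X_0)}$. As quadratic forms on the subspace $\rho\le2r$,

$$
(1-3\eta)\Lambda f(X_0)\le\mathcal F_0\le(1+3\eta)\Lambda f(X_0).\tag{S18}
$$

Also, at fixed values of $q$ and $z_0$,

$$
\|[\rho,H_s]\|\le Cr+C\sqrt V\,|z_0| .\tag{S19}
$$

*Proof.* Replacing $X_0$ by $q$ in $\mathcal F_0$ gives exactly $\mathcal F$. This proves the first bound in (S17).

Consider $B=N^{-1}\sum_k'd_k\tilde\sigma_k$ with real coefficients, and put $d^2=N^{-1}\sum_k'd_k^2$. Write $B=B_-+B_-^\dagger$, where $B_-$ lowers $n$ by $1/N$. By the Cauchy–Schwarz inequality, $B_-$ has norm at most $d\sqrt{l/N}$ on the subspace $n=l/N$. For $l\ge1$, it changes $\rho$ there by at most $1/(2\sqrt{lN})$. Hence

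$$
\|B\rho^{-1}\|\le2d,\qquad\|[\rho,B]\|\le d/N .\tag{S20}
$$

Taking $d_k=G_k\cos2G_kX_0$ completes (S17).

For (S19), write $\sigma_x^{(k)}=(2n_k-1)\cos2G_kq-\tilde\sigma_k\sin2G_kq$ and take $d_k=\sin2G_kq$. Lemma 2 gives $d\le C\sqrt{F(X_0)}+2\sqrt V|z_0|$.

For (S18), split the sum at $|G_k|=x=K/X_0$. The larger couplings contribute at most $\eta\Lambda f(X_0)$ in norm. Among the smaller ones, the terms free of spin operators give $\Lambda f(X_0)$ up to the same error. By (S20), the remaining terms are bounded on $\rho\le2r$ by

$$
8\Lambda xr^2+Cr\sqrt{f(X_0)/X_0}\le C(\theta^2+\theta)f(X_0).
$$

This is at most $\eta\Lambda f(X_0)$ for small $\theta$. ∎

**Lemma 5 (entering the box).** With probability at least $p_0-o(1)$, the couplings are typical and, at time $t_1$,

$$
\delta^4s_i\le X_i\le\delta^{-2}s_i\quad(0\le i\le3),\qquad\rho\le\tau^{1/10}s_2 .
$$

*Proof.* We first derive a priori bounds. The proof of Lemma 1 applies to the modified model, with $P/N$ as the overlap and with reference solution $\alpha=0$, $m=-e_x$. Suppose that $t\le t_1$ and $e_N(t)\le s_0$. Split $\mathcal F$ at $|G|=K/s_0$ and apply (S12) to the smaller couplings. Lemma 2 gives

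$$
\|\mathcal F\|_t\le C\sqrt{V/N}+Cf(s_0)\le C\varepsilon/\tau .\tag{S21}
$$

It follows that $\|x_3\|_t\le C\delta^{-1/2}\varepsilon$. Then (S14) gives $\|h\|_t\le Cs_1$, so $e_N(t)\le C\delta s_0$. By continuity, these bounds hold on all of $[0,t_1]$. Also $\|q\|_t\le\|q\|_0+e_N(t)\le s_0$.

Next we bound $\rho$. Initially $\|n_k\|_0\le\min(1,\tau^{1/4}s_0|G_k|)$. We have $\mathcal L[n_k]=-\Omega\sin(2G_kq)\,\sigma_z^{(k)}$, and $\sigma_z^{(k)}$ flips $n_k$. Therefore

$$
\frac d{dt}\|n_k\|_t\le\Omega\min(1,2s_0|G_k|).
$$

Averaging over typical couplings and using (S3), the mean of $\rho^2$ at time $t_1$ is at most

$$
CF(\tau^{1/4}s_0)+Ct_1^2F(s_0)+1/N\le C\tau^{1/4}s_2^2 .
$$

By Markov's inequality, the bound on $\rho$ fails with probability $o(1)$.

We turn to $X$. Let $U(t)$ be the fundamental matrix of the system $\dot y_i=j_iy_{i+1}$ for $i\le2$, $\dot y_3=0$. It is triangular, with entries $U_{il}=(1+O(t))\,t^{l-i}/(l-i)!$ for $l\ge i$. Put $\tilde X=U^{-1}X$ and $w_i=\delta^{1/2}\varepsilon t_1^{3-i}$. Let $\Psi=\prod_i\psi_i(\tilde X_i)$, with smooth cutoffs $0\le\psi_i\le1$ chosen as follows:

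- For $i\le2$, $\psi_i$ equals one on $[-w_i/100,\,s_i/\delta]$ and vanishes outside $[-w_i/50,\,2s_i/\delta]$.
- The cutoff $\psi_3$ equals one on $[2w_3,\,s_3/\delta]$ and vanishes outside $[w_3,\,2s_3/\delta]$.

By construction, the transport terms in (S15) cancel for $\Psi$, and each derivative $\partial_i$ costs a factor $C/w_i$. By (S21), the force changes $\langle\Psi\rangle$ by at most $Ct_1\varepsilon/(\tau w_3)=C\delta^{1/2}$ over $[0,t_1]$. The error terms in (S15) and (S16) integrate to $\lesssim\tau^{1/4}$. Hence $\langle\Psi\rangle_{t_1}=\langle\Psi\rangle_0+o(1)$.

At time zero, $X_0/w_0$ and $X_2/w_2$ tend to zero in probability. The $\sigma_z^{(k)}$ are independent fair signs, so $X_3/\varepsilon$ converges in law to a symmetric stable variable. Thus $\psi_3=1$ with probability tending to $1/2$. The variable $X_1$ is a centered Gaussian, independent of $X_3$. Its width is $o(w_1)$ in case (A) and $O(s_1)$ in case (B). Altogether, the mean of $\Psi$ is at least $p_0-o(1)$.

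Finally, on the support of $\Psi$ at time $t_1$, the relation $X=U\tilde X$ gives $w_i/10\le X_i\le Cs_i/\delta$. This implies the stated bounds for large $N$. ∎

**Lemma 6 (staying in the box).** Admissible walls satisfy (S10) for $t_1\le t\le t_0$.

*Proof.* Choose smooth monotone cutoffs as follows:

- $\chi_-$ rises from $0$ to $1$ on $[1,1+\eta]$.
- $\chi_+$ falls from $1$ to $0$ on $[(1+\eta)^{-1},1]$.
- $\chi$ falls from $1$ to $0$ on $[1,2]$, and is extended evenly to negative arguments.

With $r=r(X_0)$ as in Lemma 4, set

$$
A_i=\chi_-(X_i/\ell_i)\,\chi_+(X_i/u_i),\qquad Q=A_0A_1A_2,\qquad B=\chi(\rho/r),\qquad\Phi=QB^2A_3 .
$$

By (S9), $s_0\lesssim X_0\le q_*$ on the support of $Q$. So Lemma 4 applies there, and $s_2\lesssim r$. By (S8), $\Phi=1$ on the event of Lemma 5. Since $\Phi$ is at most the indicator of $\ell_3\le X_3\le u_3$, it suffices to prove

$$
\langle\Phi\rangle_t\ge\langle\Phi\rangle_{t_1}-Ct-o(1).\tag{S22}
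$$

We apply (S15). The commutator in it is

$$
i[H_s,\Phi]=Q\,i[H_s,B^2]\,A_3+QB^2\,i[H_s,A_3].
$$

By the Cauchy–Schwarz inequality, (S16) and (S19), the expectation of the first term has modulus at most $C+C\sqrt V\|z_0\|_t/\min r$. This is $C+o(1)$, because (S3) and (S5) give $\sqrt V\|z_0\|_t/s_2\lesssim\tau^{3/4}$.

In the second term we make three successive replacements. Their costs follow from (S16), (S17) and $|A_3''|_*\le C\ell_3^{-2}$:

1. Replacing $i[H_s,A_3]$ by $A_3'\mathcal F$ costs $CV/(N\ell_3^2)\lesssim(\tau/t)^{2p}$.
2. Replacing $\mathcal F$ by $\mathcal F_0$ costs $CV\|z_0\|_t/\ell_3\lesssim\tau^{-1/4}(\tau/t)^p$.
3. Replacing $B^2\mathcal F_0$ by $B\mathcal F_0B$ costs $C\sqrt V/(N\ell_3\min r)\lesssim\tau\,(\tau/t)^p$.

Each derivative $\partial_i$ of $\Phi$ costs a factor $C/\ell_i$. The error term in (S15) is therefore $\lesssim\tau^{-3/4}(\tau/t)^p$. Since $p>1$, this error and the three costs together integrate over $[t_1,t_0]$ to $\lesssim\tau^{1/4}$, which tends to zero.

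What remains is the expectation of

$$
\partial_t\Phi+\sum_{i=0}^2j_iX_{i+1}\partial_i\Phi+QA_3'\,B\mathcal F_0B .
$$

We show that this operator is nonnegative by grouping its terms according to the cutoff that is differentiated.

For a lower wall with $i\le2$, the contribution is a nonnegative factor times

$$
j_iX_{i+1}-X_i\dot\ell_i/\ell_i\ \ge\ \frac{\ell_{i+1}}{1+\eta}-(1+\eta)\dot\ell_i\ \ge\ 0 .
$$

For an upper wall with $i\le2$, it is a nonpositive factor times

$$
j_iX_{i+1}-X_i\dot u_i/u_i\ \le\ (1+\eta)u_{i+1}-\frac{\dot u_i}{1+\eta}\ \le\ 0 .
$$

Both chains of inequalities hold on the support of the respective factor, by (S7). The same argument applies for $i=3$, because all functions of $X$ commute with $B\mathcal F_0B$, and (S18) gives $\ell_4B^2\le B\mathcal F_0B\le u_4B^2$ on the support of $Q$.

The last contribution is $j_0X_1QA_3\,\partial_0(B^2)$. It is nonnegative, since $X_1>0$ on the support of $Q$ and $r$ increases with $X_0$.

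This proves (S22). Averaging over typical couplings and using Lemma 5 gives (S10). ∎
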